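# THE EXACT TRADE-OFF BETWEEN STABILITY, INFORMATION AND GENERALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how large the expected generalization error of a learning algorithm can be under two constraints: 1) a bound on the $p$-th moment of the change in its loss at a fresh test point when one training sample is replaced, and 2) a bound on the Shannon information that its losses carry about the training set. For bounded losses and every $1\le p\le2$, our upper and lower bounds match up to universal constants. The optimal rate has exponent $1/(4-p)$ and, for $p>1$, gains a logarithmic factor. For $p>2$ we find the optimal rate over a wide range of parameters, and show that sub-Gaussian stability does not improve it. Earlier bounds under moment stability use power divergences, which can be exponentially larger than Shannon information or infinite. All our upper bounds come from one inequality, proved by reconstructing the losses of the algorithm from a few test points with Lipschitz maps.

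## 1 INTRODUCTION

A learning algorithm receives i.i.d. samples $Z_{[n]}=(Z_1,\dots,Z_n)$ and an independent seed $R$, and returns $W=\mathcal A(Z_{[n]},R)$. For a loss $\ell$ with values in $[0,1]$ and a fresh sample $Z$, its expected generalization error is

$$\overline{\mathrm{gen}}:=\mathbb E\Big[\ell(W,Z)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big].$$

The stability approach compares $W$ with the hypothesis $W_i'$ obtained by resampling $Z_i$ and keeping the seed. Uniform stability controls the resulting change of loss at every point. Much weaker notions control only its value at a fresh point,

$$\Delta_i:=\ell(W_i',Z)-\ell(W,Z).\tag{1}$$

These notions do not imply generalization: an algorithm that memorizes a continuous sample has $\Delta_i=0$ almost surely. The information-theoretic approach gives $\overline{\mathrm{gen}}\lesssim\sqrt{\kappa/n}$ for an algorithm that uses $\kappa$ nats of information, but makes no use of stability.

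Anonymous (2027) combines the two approaches. If every $\Delta_i$ is sub-Gaussian with parameter $\beta$, that work proves

$$\overline{\mathrm{gen}}\le\frac\beta n\sum_{i=1}^n\sqrt{2I(W;Z_i|W_i')}.\tag{2}$$

Under the weaker condition $\mathbb E|\Delta_i|^p\le\beta^p$, it replaces mutual information by a power divergence of order $p/(p-1)$. This divergence can be exponential in the dimension even for a sample mean. The same work refutes an earlier bound of Wang & Mao (2023), which multiplied a stability parameter by $\sqrt{I(W;Z_i)}$. This leaves a basic question: what exactly do stability and Shannon information imply together?

Our answer rests on the inequality

$$|\overline{\mathrm{gen}}|\le C\inf_{0<t\le1/2}\left\{\frac{I_e}{nt}+nt\,\mathbb E\min\Big\{t|\Delta|,\ \frac{\Delta^2}{\log(1/t)}\Big\}\right\},\tag{3}$$

where:

- $\Delta$ is $\Delta_i$ for a uniformly random index $i$.
- $I_e$ is the evaluated conditional mutual information given the seed (Definition 2). It is always finite and is at most $I(W;Z_{[n]}|R)$.
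- $C$ is universal. Nothing is assumed about the algorithm, the hypothesis class or the distribution.

For instance, suppose that $I_e\le1$ and $\mathbb E|\Delta_i|^{3/2}\le1/n$. Information alone gives $n^{-1/2}$, and stability alone gives nothing. Inequality (3) gives $n^{-3/5}(\log n)^{-1/5}$. A histogram rule attains this rate, including the logarithm.

Our contributions are as follows.

- We find the worst-case generalization error up to universal constants for every $p\in[1,2]$, every stability level and every information budget between $1$ and $n$ (Theorem 1). The upper bound follows from (3) (Theorem 2).
- For $p>2$ we prove a stronger bound. Over a wide range of parameters it is attained even by sub-Gaussian-stable algorithms (Theorem 3).
- We show that the trade-off fails for individual-sample information, and fails if the seed is not conditioned on (Proposition 1).
- We apply the bounds to parametric models. For empirical risk minimization (ERM) over a VC class, they give the exact convergence exponent under every distribution (Section 5).

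## 2 RELATED WORKS

**Stability-Based Framework.** Stability at a fresh point goes back to Devroye & Wagner (1979). The cases $p=1$ and $p=2$ are hypothesis stability (Kearns & Ron, 1997; Bousquet & Elisseeff, 2002) and mean-square stability (Kale et al., 2011). They have mainly been used to analyze cross-validation. To control the training error, Bousquet & Elisseeff (2002) require stability at training points. Mukherjee et al. (2006) relate stability to consistency of ERM, and Caponnetto & Rakhlin (2006) prove asymptotic stability of ERM over Donsker classes.

**Information-Theoretic Framework.** Mutual information bounds are due to Russo & Zou (2016) and Xu & Raginsky (2017), and their individual-sample form to Bu et al. (2020). Steinke & Zakynthinou (2020) introduced conditional mutual information (CMI) and its evaluated version; see Hanneke & Wang (2026) for recent work on VC classes. Rates faster than $\sqrt{\kappa/n}$ are known under small training error (Hellström & Durisi, 2022) and under Bernstein or central conditions (Grünwald et al., 2021; Wu et al., 2025). We assume none of these.

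**Combination of Two Frameworks.** The closest works are Wang & Mao (2023) and Anonymous (2027). Harutyunyan et al. (2021) also connect the frameworks, by bounding the information in noisy predictions through stability at both training and test points. A routine combination of the Efron–Stein and Bernstein inequalities gives $\overline{\mathrm{gen}}\lesssim\sqrt{\kappa\,\mathbb E\Delta^2}+\kappa/n$ when $I(W;Z_{[n]}|R)\le\kappa$. Theorem 1 improves on this polynomially for $p<2$, and shows that it is not optimal even for $p=2$.

Our proof borrows three ideas. Cohen et al. (2022) build stable decoders from dimension reduction and Kirszbraun's theorem. The resolvent of a monotone map is due to Minty (1962). Using an entropy budget to select a favorable Gaussian noise level is close to Wu & Verdú (2011) and Eldan (2020).

## 3 PRELIMINARIES

Logarithms are natural, $H$ is Shannon entropy and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide universal constants, unless subscripts indicate a dependence. Losses take values in $[0,1]$ except in Remark 1.

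**Definition 1** (Stability (Anonymous, 2027)). *An algorithm is $\beta$-mean-$p$-norm-stable if $\mathbb E|\Delta_i|^p\le\beta^p$ for all $i$. Here we also allow $p=1$. It is $\beta$-sub-Gaussian-stable if $\mathbb Ee^{\lambda\Delta_i}\le e^{\lambda^2\beta^2/2}$ for all $i$ and all $\lambda\in\mathbb R$.*

By the standard moment bound for sub-Gaussian variables, the second condition implies the first with parameter $C\sqrt p\,\beta$.

**Definition 2** (Evaluated CMI Given the Seed). *Let $\tilde Z=(\tilde Z_{j,a})_{j\in[n],a\in\{0,1\}}$ consist of i.i.d. samples and let $U$ be uniform on $\{0,1\}^n$, with $\tilde Z,U,R$ independent. Train on $Z_j=\tilde Z_{j,U_j}$ and form the loss table $T=(\ell(W,\tilde Z_{j,a}))_{j,a}$. Set*

$$I_e:=I(T;U|\tilde Z,R)=H(T|\tilde Z,R).$$

This is the quantity of Steinke & Zakynthinou (2020), computed for a fixed seed and then averaged. Data processing gives $I_e\le I(W;Z_{[n]}|R)\le H(W)$, and clearly $I_e\le n\log2$.

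## 4 OPTIMAL GENERALIZATION BOUNDS FOR STABLE ALGORITHMS

### 4.1 The Worst-Case Generalization Error

Let $G_p(n,\beta,\kappa)$ be the supremum of $|\overline{\mathrm{gen}}|$ over all learning problems and all $\beta$-mean-$p$-norm-stable algorithms with $I_e\le\kappa$. This is the best bound that can be stated in terms of these parameters. Define $G_{\rm sg}$ in the same way for sub-Gaussian stability.

### 4.2 The Exact Trade-Off

Our main result determines $G_p$ for $p\le2$. It is proved in Appendix D.

**Theorem 1.** *Let $1\le p\le2$, $1\le\kappa\le n$ and $\beta\ge0$. Put*

$$x:=\frac{n^2\beta^p}{\kappa},\qquad g_p(x):=1+\left(\frac{x}{\log^{p-1}(e+x)}\right)^{1/(4-p)}.$$

*Then, with constants independent of all four parameters,*

$$G_p(n,\beta,\kappa)\asymp\min\left\{\sqrt{\frac\kappa n},\ \frac\kappa n\,g_p(x)\right\}.\tag{4}$$

Thus a single number $x$ governs the passage from the fast rate $\kappa/n$ to the slow rate $\sqrt{\kappa/n}$. The fast rate holds once $\beta^p\lesssim\kappa/n^2$, and further stability does not improve it.

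### 4.3 A General Bound

The upper bound in Theorem 1 is a special case of the following result, proved in Appendix C.

**Theorem 2.** *There is a universal constant $C$ such that (3) holds for every learning algorithm, every data distribution and every loss with values in $[0,1]$.*

We outline the proof.

- We observe the test losses in a random $t^2$-fraction of the rows of $T$. Since $T$ has low entropy, a Lipschitz map approximately recovers the whole table from them. The recovery error costs $I_e/(nt)$.
- Replacing a training sample in an unobserved row affects the reconstruction only through test losses. This turns stability at fresh points into stability at training points.
- Low entropy also provides a noise level at which the observed losses can be denoised unusually well. Denoising at this level damps small changes, which produces the term $\Delta^2/\log(1/t)$.
- We make the denoiser Lipschitz, so that it does not amplify large changes. These produce the term $t|\Delta|$.

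**Remark 1.** For an unbounded nonnegative loss and $M>0$, the bounds apply to $\min\{\ell,M\}/M$. This loss has information at most $I_e$ and loss differences at most $|\Delta_i|/M$ in absolute value. The original $\overline{\mathrm{gen}}$ is at most $M$ times the resulting bound, plus $\mathbb E(\ell(W,Z)-M)_+$. No tail condition on the training losses is needed.

### 4.4 Higher Moments and Exponential Tails

Beyond $p=2$ the exponent stops changing, but the logarithm improves. The proof is in Appendix E.

**Theorem 3.** *Let $p>2$, $1\le\kappa\le n$ and $\beta\ge0$. Then*

$$G_p(n,\beta,\kappa)\lesssim_p\frac\kappa n+\beta\sqrt{\frac{\kappa}{\log(en/\kappa)}}.\tag{5}$$

*Moreover, fix $\gamma\in(0,1)$. If $n\ge2$, $\log(n+1)\le\kappa\le n^{1-\gamma}$ and $\beta\le n^{-1/2}$, then*

$$G_p(n,\beta,\kappa)\asymp_{p,\gamma}G_{\rm sg}(n,\beta,\kappa)\asymp_\gamma\frac\kappa n+\beta\sqrt{\frac\kappa{\log n}}.\tag{6}$$

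In this range, any fixed moment above the second is as useful as a sub-Gaussian tail. Table 1 collects the rates.

*Table 1: The optimal rate is $\kappa/n$ plus the term shown, capped at $\sqrt{\kappa/n}$.*

| Stability | Term |
|---|---|
| $p=1$ | $(\beta\kappa^2/n)^{1/3}$ |
| $1<p<2$ | $\big(\beta^p\kappa^{3-p}n^{p-2}/\log^{p-1}(e+x)\big)^{1/(4-p)}$ |
| $p=2$ | $\beta\sqrt{\kappa/\log(e+x)}$ |
| $p>2$ or sub-Gaussian, in the range of (6) | $\beta\sqrt{\kappa/\log n}$ |

### 4.5 The Choice of Information Measure

Information bounds are commonly tightened by averaging out the seed or by passing to individual samples. Neither step is possible here (see Appendix F).

**Proposition 1.** *Let $n\ge3$, $1\le\kappa\le n$ and $p\ge1$. Each of the following is compatible with $\overline{\mathrm{gen}}\ge\frac1{16}\sqrt{\kappa/n}$.*

1. *$I(W;Z_{[n]})\le\kappa$ and $\beta$-mean-$p$-norm stability, for any prescribed $\beta>0$.*
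2. *The algorithm is deterministic, $\sum_iI(W;Z_i)\le\kappa$, and $\mathbb E|\Delta_i|^p\le4/(n-1)$ for all $i$.*

In the second case $x\asymp n/\kappa$. For every $p\in[1,2]$, the right side of (4) is then $o(\sqrt{\kappa/n})$ as $n/\kappa\to\infty$. The separation is polynomial for $p<2$.

## 5 USEFULNESS OF THE PROPOSED BOUNDS

### 5.1 Parametric Models

The table of a real-valued loss may have large entropy, but it can be rounded first. Recall that the pseudo-dimension of the loss class is the VC dimension of the sets $\{(z,u):\ell(w,z)\ge u\}$. Both corollaries of this section are proved in Appendix G.

**Corollary 1.** *Suppose the loss class has pseudo-dimension $d\ge1$, with $n\ge2$ and $\kappa:=5d\log n\le n$. The upper bounds in (4) and (5) hold with this $\kappa$ for every $\beta$-mean-$p$-norm-stable algorithm. In particular, for $p>2$ and $d\le n^{1-\gamma}$,*

$$|\overline{\mathrm{gen}}|\lesssim_{p,\gamma}\beta\sqrt d+\frac{d\log n}{n}.$$

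No information measure remains to be evaluated. The result covers any training procedure, including stochastic gradient descent on a non-convex objective.

### 5.2 Empirical Risk Minimization

For ERM the trade-off gives the correct exponent on each individual problem. Let $\overline{\mathrm{gen}}_n$ and $\beta_n=\mathbb E|\Delta|$ refer to sample size $n$. The notation $\tilde O$ hides powers of $\log n$ and constants depending on the problem.

**Corollary 2.** *Consider ERM over a countable class of binary losses of finite VC dimension, with ties broken by a fixed enumeration. For every data distribution and every $a\in[1/2,1]$,*

$$\overline{\mathrm{gen}}_n=\tilde O(n^{-a})\quad\Longleftrightarrow\quad\beta_n=\tilde O(n^{1-3a}).$$

### 5.3 Algorithms Attaining the Bounds

The lower bounds use three simple algorithms, analyzed in Appendices D and E.

**Example 1** (Memorization). Let $Z$ be uniform on $[0,1]$, $W=\{Z_1,\dots,Z_k\}$ and $\ell(w,z)=\mathbb 1\{z\notin w\}$. Then $\Delta_i=0$ almost surely, $I_e=k\log2$ and $\overline{\mathrm{gen}}=k/n$.

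**Example 2** (Clipped Histogram). Let $Z=(X,Y)$. The input $X$ takes each value in $[k]$ with probability $q$ and equals $0$ otherwise. The label $Y$ is an independent uniform sign. For $j\in[k]$ put $S_j=\sum_iY_i\mathbb 1\{X_i=j\}$, and let $W_j$ be $S_j/b$ clipped to $[-1,1]$, where $b$ is a positive integer. Set $W_0=0$ and $\ell(w,(j,y))=(1-yw_j)/2$.

**Example 3** (High-Dimensional Mean). Let $Z$ be uniform on $\{\pm1\}^k$, $W=\sum_iZ_i$ and $\ell(w,z)=\frac12\big(1-\sin(\beta\langle w,z\rangle/\sqrt k)\big)$.

In Example 3, the difference $W-W_i'$ reveals each coordinate of $Z_i$ with probability $1/2$. The $\chi^2$-information used by Anonymous (2027) for $p=2$ is therefore at least $(3/2)^k-1$, whereas $I_e\le k\log(n+1)$.

## 6 LIMITATIONS AND FUTURE WORKS

Our results concern the expected error, and we have not optimized constants. They are optimal given $n$, $\beta$ and $I_e$, but do not dominate (2) on every instance, because $I(W;Z_i|W_i')$ can be smaller than $I_e$. They are vacuous when $I_e$ is of order $n$, which Example 1 shows to be unavoidable. For $p>2$, the exact logarithmic factor outside the range of (6) remains open.

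## AI USE STATEMENT

This paper, including its proofs, was written by an AI system and has not been independently checked.

## A PREREQUISITE LEMMAS

Throughout the appendices, $N$ is an independent standard Gaussian vector of the appropriate dimension.

**Lemma 1** (Kirszbraun, 1934). *A Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same Lipschitz constant.*

**Lemma 2** (Guo et al., 2005). *For a finitely supported random vector $X$,*

$$\int_0^\infty\mathbb E\big\|X-\mathbb E[X\,|\,\sqrt u\,X+N]\big\|^2\,du\le2H(X).$$

**Lemma 3** (Steinke & Zakynthinou, 2020). *$|\overline{\mathrm{gen}}|\le\sqrt{2I_e/n}$.*

This is their evaluated CMI bound, applied for each seed and averaged by Jensen's inequality.

**Lemma 4** (Gaussian Smoothing). *Let $|f|\le1$ and $\bar f(y)=\mathbb Ef(y+rN)$. If $\|h\|\le r$, then*

$$|\bar f(y+h)-\bar f(y)|\le\frac{\sqrt2\,\|h\|}{r}\sqrt{\operatorname{Var}f(y+rN)}.$$

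*In particular, $\bar f$ is $(\sqrt2/r)$-Lipschitz.*

*Proof.* The density of $y+h+rN$ relative to $y+rN$ has mean $1$ and variance $e^{\|h\|^2/r^2}-1\le2\|h\|^2/r^2$. Apply Cauchy–Schwarz. The Lipschitz bound follows by subdividing segments. □

## B LIPSCHITZ RECONSTRUCTION AND DENOISING

**Lemma 5** (Reconstruction). *Let $U$ be uniform on $\{0,1\}^n$, and let $T\in[0,1]^{n\times2}$ be a function of $U$. For $t\in(0,1/2]$, let $B\subseteq[n]$ contain each index independently with probability $t^2$, independently of $U$. Put*

$$\Omega:=\{(j,1-U_j):j\in B\}.$$

*There is a $(3/t)$-Lipschitz map $F:\mathbb R^\Omega\to[0,1]^{n\times2}$, determined by $\Omega$, such that*

$$\mathbb E\|F(T_\Omega)-T\|^2\le64H(T)/t^2.$$

*Proof.* Fix $w\in[-1,1]^{n\times2}$. Independently for each row, $\Omega$ contains at most one entry, and each of the two is chosen with probability $t^2/2$. Since $e^{-u}\le1-u/2$ on $[0,1]$,

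$$\mathbb Ee^{-\|w_\Omega\|^2}\le\prod_j\Big(1-\frac{t^2}4(w_{j,0}^2+w_{j,1}^2)\Big)\le e^{-t^2\|w\|^2/4}.$$

Let $\pi$ be the law of $T$, and define

$$M:=\sum_{v,v'}\pi(v)\pi(v')\exp\Big(\frac{t^2}4\|v-v'\|^2-\|(v-v')_\Omega\|^2\Big).$$

Then $\mathbb EM\le1$, so $\mathbb E\log M\le0$. Each summand is at most $M$. Hence, for every $\Omega$ and all $v,v'$ in the support of $\pi$,

$$\frac{t^2}4\|v-v'\|^2-\|(v-v')_\Omega\|^2\le\log\frac{M}{\pi(v)\pi(v')}.\tag{7}$$

Given $\Omega$, scan the support in order of decreasing $\pi$. Discard $v$ if some previously retained point $v^*$ satisfies

$$\|(v-v^*)_\Omega\|^2\le\frac{t^2}8\|v-v^*\|^2.\tag{8}$$

Otherwise retain $v$ and put $v^*=v$. In both cases (8) holds and $\pi(v^*)\ge\pi(v)$. So (7) gives

$$\frac{t^2}8\|v-v^*\|^2\le\log M+2\log\frac1{\pi(v)}.\tag{9}$$

On retained points, the map $v_\Omega\mapsto v$ is well defined and $(\sqrt8/t)$-Lipschitz. Extend it by Lemma 1 and clip each coordinate to $[0,1]$ to obtain $F$. By (8),

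$$\|F(v_\Omega)-v\|\le\|F(v_\Omega)-F(v^*_\Omega)\|+\|v^*-v\|\le2\|v-v^*\|.$$

This bound and (9) hold for all $v$ simultaneously, so we may substitute $v=T$. Taking expectations completes the proof. □

**Lemma 6** (Denoising). *Let $X$ be a finitely supported random vector and let $\rho\in(0,1/2]$. There are $r\in[\rho,1]$ and a $2$-Lipschitz map $D$ such that*

$$\mathbb E\|D(X+rN)-X\|^2\le\frac{16\,r^2H(X)}{\log(1/\rho)}.$$

*Proof.* Let $e(r)=\mathbb E\|X-\mathbb E[X|X+2rN]\|^2$. Substituting $u=1/(4r^2)$ in Lemma 2 gives $\int_\rho^1e(r)r^{-3}dr\le4H(X)$. We can therefore fix $r\in[\rho,1]$ with

$$e(r)\le4r^2H(X)/\log(1/\rho).$$

The posterior mean $m(y)=\mathbb E[X|X+2rN=y]$ is the gradient of the convex function

$$\varphi(y)=4r^2\log\mathbb E\exp\Big(\frac{\langle X,y\rangle-\|X\|^2/2}{4r^2}\Big).$$

For every $z$, the equation $y+m(y)=2z$ has a unique solution $y(z)$, namely the minimizer of $\|y\|^2/2+\varphi(y)-2\langle z,y\rangle$. Define $D(z)=m(y(z))$. Monotonicity of $m$ gives

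$$\|D(z)-D(z')\|^2\le\langle D(z)-D(z'),\,2z-2z'\rangle,$$

so $D$ is $2$-Lipschitz.

Now put $Y=X+2rN$ and $z=(Y+m(Y))/2$. Then $D(z)=m(Y)$ and $X+rN-z=(X-m(Y))/2$. Hence

$$\|D(X+rN)-X\|\le2\|X+rN-z\|+\|m(Y)-X\|=2\|X-m(Y)\|.$$

The mean square of the right side is $4e(r)$. □

## C PROOF OF THEOREM 2

We use the setting of Definition 2. For $i\ne j$, let $\delta_{ij}$ be the change in the test entry $T_{j,1-U_j}$ when $U_i$ is flipped. Neither training set uses $\tilde Z_{j,1-U_j}$, so $\delta_{ij}$ has the law of $\Delta_i$.

For $s>0$, split this change into $\delta'_{ij}=\delta_{ij}\mathbb 1\{|\delta_{ij}|\le s\}$ and $\delta''_{ij}=\delta_{ij}-\delta'_{ij}$. With $B$ as in Lemma 5 and independent of everything else, put $Q_i=\sum_{j\in B\setminus\{i\}}(\delta'_{ij})^2$.

**Lemma 7.** *For all $t,\rho\in(0,1/2]$ and $s>0$,*

$$|\overline{\mathrm{gen}}|\lesssim\frac{I_e}{nt}+nt^2\,\mathbb E\big[|\Delta|\mathbb 1_{|\Delta|>s}\big]+\frac{nt\,\mathbb E[\Delta^2\mathbb 1_{|\Delta|\le s}]}{\log(1/\rho)}+\frac1n\sum_i\Pr[Q_i>\rho^2].\tag{10}$$

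*Proof.* Replacing $\ell$ by $1-\ell$ shows that it suffices to bound $\overline{\mathrm{gen}}$. We condition on $(\tilde Z,R)$ until the last step, so that $T$ is a function of $U$. Write $H=H(T)$, $\lambda=\log(1/\rho)$ and $\sigma_i=(-1)^{U_i}$. For a table $v$ put $\partial_iv=v_{i,1}-v_{i,0}$, and note that $\sum_i(\partial_iv)^2\le2\|v\|^2$. The quantity

$$\Gamma:=\mathbb E\sum_i\sigma_i\,\partial_iT$$

averages to $n\,\overline{\mathrm{gen}}$ over $(\tilde Z,R)$.

**Construction of a surrogate table.** Take $\Omega$ and $F$ from Lemma 5, and set $X=T_\Omega$. Knowing $\Omega$ is the same as knowing $B$ and $(U_j)_{j\in B}$. Given $\Omega$, the signs $(\sigma_i)_{i\notin B}$ are therefore independent and uniform.

For each value of $\Omega$, apply Lemma 6 twice to the conditional law of $X$. The parameter $\rho$ gives a pair $(r,D)$, and the parameter $1/2$ gives a pair $(r_0,D_0)$. Since $H(X|\Omega)\le H(T|\Omega)\le H$,

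$$\mathbb E\big[r^{-2}\|D(X+rN)-X\|^2\big]\lesssim H/\lambda,\qquad\mathbb E\|D_0(X+r_0N)-X\|^2\lesssim H.\tag{11}$$

Define two maps into $[0,1]^{n\times2}$, both determined by $\Omega$:

$$\Phi(y)=\mathbb E_NF\big(D_0(y+r_0N)\big),\qquad\Psi(y)=\mathbb E_N\Phi\big(D(y+rN)\big).$$

The map $\Phi$ is $(6/t)$-Lipschitz. By Lemma 4 and $r_0\ge1/2$, each scalar function $\partial_i\Phi$ is $3$-Lipschitz. Thus each $\partial_i\Psi$ is $6$-Lipschitz.

Comparing $\Psi(X)$ successively with $\Phi(X)$, $F(X)$ and $T$ gives

$$\|\Psi(X)-T\|\le\frac6t\mathbb E_N\|D(X+rN)-X\|+\frac3t\mathbb E_N\|D_0(X+r_0N)-X\|+\|F(X)-T\|.$$

Using (11), Lemma 5, $r\le1$ and $\lambda\ge\log2$, we obtain

$$\mathbb E\|\Psi(X)-T\|^2\lesssim H/t^2.\tag{12}$$

Next let $a_i\ge0$ be given by $a_i^2=r^{-2}\operatorname{Var}_N\big[\partial_i\Phi(D(X+rN))\big]$. A variance is at most the mean square distance from any constant. So (11) yields

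$$\mathbb E\sum_ia_i^2\le2\,\mathbb E\big[r^{-2}\|\Phi(D(X+rN))-\Phi(X)\|^2\big]\lesssim\frac H{t^2\lambda}.\tag{13}$$

Since $B$ is independent of $U$,

$$(1-t^2)\Gamma=\mathbb E\sum_{i\notin B}\sigma_i\,\partial_i\big(T-\Psi(X)\big)+\mathbb E\sum_{i\notin B}\sigma_i\,\partial_i\Psi(X).\tag{14}$$

**The residual term.** Fix $\Omega$ and put $w(v)=v-\Psi(v_\Omega)$. For each fixed table $v$, Hoeffding's lemma gives

$$\mathbb E_\sigma\exp\Big(t\sum_{i\notin B}\sigma_i\,\partial_iw(v)-t^2\|w(v)\|^2\Big)\le1.$$

Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. Here $P$ is the conditional joint law of $T$ and $(\sigma_i)_{i\notin B}$, and $P'$ is the product of its two marginals. The divergence averages to $H(T|\Omega)\le H$. By (12), the first term of (14) is at most

$$H/t+t\,\mathbb E\|w(T)\|^2\lesssim H/t.\tag{15}$$

**The surrogate term.** For $i\notin B$, flipping $U_i$ preserves $\Omega$, and hence preserves $\Psi$. It reverses $\sigma_i$ and changes $X$ to $X+h_i'+h_i''$, where $h_i'=(\delta'_{ij})_{j\in B}$ and $h_i''=(\delta''_{ij})_{j\in B}$. The second term of (14) is therefore at most

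$$\frac12\,\mathbb E\sum_{i\notin B}\big|\partial_i\Psi(X+h_i'+h_i'')-\partial_i\Psi(X)\big|.$$

Remove $h_i''$ using the Lipschitz bound on $\partial_i\Psi$. If $\|h_i'\|^2=Q_i\le\rho^2$, remove $h_i'$ using Lemma 4, which applies because $\rho\le r$. Otherwise use $|\partial_i\Psi|\le1$. Each summand is at most

$$6\sum_{j\in B}|\delta''_{ij}|+\sqrt2\,a_i\sqrt{Q_i}+2\cdot\mathbb 1\{Q_i>\rho^2\}.$$

We have $a_i\sqrt{Q_i}\le t\lambda a_i^2+Q_i/(t\lambda)$. Also, each $j$ lies in $B$ with probability $t^2$, independently of the $\delta_{ij}$. Combining these facts with (13)–(15) gives

$$\Gamma\lesssim\frac Ht+t^2\sum_{i\ne j}\mathbb E|\delta''_{ij}|+\frac t\lambda\sum_{i\ne j}\mathbb E(\delta'_{ij})^2+\sum_i\Pr[Q_i>\rho^2].$$

The auxiliary maps no longer appear, so they need not be measurable in $(\tilde Z,R)$. Averaging over $(\tilde Z,R)$ and dividing by $n$ proves (10). □

To prove Theorem 2, take $s=t\log(1/t)$ and $\rho=t^{1/4}/2$. Then $\log(1/\rho)\ge\frac14\log(1/t)$. By Markov's inequality and $\sqrt t\log(1/t)\le1$, the last term of (10) is at most

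$$4nt^{3/2}\,\mathbb E[\Delta^2\mathbb 1_{|\Delta|\le s}]\le\frac{4nt}{\log(1/t)}\,\mathbb E[\Delta^2\mathbb 1_{|\Delta|\le s}].$$

The minimum in (3) equals its second argument when $|\Delta|\le s$, and its first otherwise. So (10) implies (3). □

## D PROOF OF THEOREM 1

**Upper bound.** Bounding a minimum by a weighted geometric mean gives

$$\min\Big\{t|\Delta|,\frac{\Delta^2}{\log(1/t)}\Big\}\le\frac{t^{2-p}|\Delta|^p}{\log^{p-1}(1/t)}.$$

Theorem 2 therefore implies

$$|\overline{\mathrm{gen}}|\lesssim\frac\kappa n\Big(\frac1t+\frac{x\,t^{3-p}}{\log^{p-1}(1/t)}\Big).$$

Choose $1/t=2g_p(x)$. For $x$ above a universal constant we have $g_p(x)\ge x^{1/6}$. Hence $\log(1/t)\gtrsim\log(e+x)$ for all $x\ge0$. The second term in parentheses is then $\lesssim g_p(x)^{4-p}t^{3-p}\le g_p(x)$. Lemma 3 supplies the other half of the minimum in (4).

**Lower bound.** Let $k=\lfloor\kappa\rfloor$ and $g=\min\{\sqrt{n/\kappa},g_p(x)\}$. We must attain $\overline{\mathrm{gen}}\gtrsim kg/n$. Example 1 does so when $g$ is below any fixed constant, so assume that $g$ is sufficiently large.

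Use Example 2 with $q=g^2/(2n)$ and $b=\lceil g/\log g\rceil\le g/6$. This is possible because $kq\le1/2$. Let $S$ be the sum defining $S_j$, taken over $n'\in\{n-1,n\}$ samples. Fourier inversion and $1-\cos\theta\ge2\theta^2/\pi^2$ give

$$\max_u\Pr[S=u]\le\frac1{2\pi}\int_{-\pi}^\pi\big(1-q(1-\cos\theta)\big)^{n'}d\theta\lesssim\frac1g.\tag{16}$$

*Generalization error.* We have $\mathbb ES_j^2=g^2/2$ and $\mathbb ES_j^4\le nq+3(nq)^2\le g^4$. By Hölder's inequality,

$$\mathbb E|S_j|\ge(\mathbb ES_j^2)^{3/2}/(\mathbb ES_j^4)^{1/2}\ge g/3.\tag{17}$$

The population loss is $1/2$, and $S_jW_j\ge|S_j|-b$. Hence

$$\overline{\mathrm{gen}}=\frac1{2n}\sum_{j=1}^k\mathbb E[S_jW_j]\ge\frac{kg}{12n}.$$

*Information.* The variable $W_j$ equals $\pm1$ or one of $2b-1$ interior values. By (16), the interior has probability $\lesssim b/g\lesssim1/\log g$. So $H(W_j)\le\log3+C\log(2b)/\log g\lesssim1$, and $I_e\le H(W)\lesssim\kappa$.

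*Stability.* We always have $|\Delta_i|\le1/b$. For $\Delta_i\ne0$, three independent events must occur for some cell $j\in[k]$:

- the test point lies in cell $j$;
- $Z_i$ or its replacement lies in cell $j$;
- the sum over the other $n-1$ samples in that cell has absolute value at most $b$.

By (16), this has probability $\lesssim kq^2b/g$. Therefore

$$\mathbb E|\Delta_i|^p\lesssim\frac{k\,g^{4-p}\log^{p-1}g}{n^2}\lesssim\frac{\kappa x}{n^2}=\beta^p.$$

The second inequality uses $g\le2(g_p(x)-1)$ and $g\le e+x$.

*Normalization.* We have shown $I_e\le K\kappa$ and $\mathbb E|\Delta_i|^p\le K\beta^p$ for a universal $K\ge1$. Use the seed to run this algorithm with probability $1/K$, and otherwise output $W=0$. This divides $I_e$, $\mathbb E|\Delta_i|^p$ and $\overline{\mathrm{gen}}$ by $K$. □

## E PROOF OF THEOREM 3

**Upper bound.** By monotonicity of moments we may assume $2<p\le4$. Put $\theta=\kappa/n$, $\Lambda=\log(e/\theta)$ and $q=p/2\in(1,2]$. If $\beta^2\ge\Lambda/n$, then (5) follows from Lemma 3. So assume $\beta^2<\Lambda/n\le\theta\Lambda$.

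Apply Lemma 7 with

$$s=1,\qquad t=\min\Big\{\frac12,\frac{\sqrt{\kappa\Lambda}}{n\beta}\Big\},\qquad\rho=\frac12\theta^{(q-1)/(2p)}.$$

The second term of (10) vanishes. Since $\log(1/\rho)\gtrsim_p\Lambda$, the first and third terms are $\lesssim_p\theta+\beta\sqrt{\kappa/\Lambda}$.

For the last term, note that independent nonnegative variables $\xi_j$ satisfy

$$\mathbb E\Big(\sum_j\xi_j\Big)^q\le\sum_j\mathbb E\,\xi_j\Big(\xi_j^{q-1}+\Big(\sum_{l\ne j}\xi_l\Big)^{q-1}\Big)\le\sum_j\mathbb E\xi_j^q+\Big(\sum_j\mathbb E\xi_j\Big)^q.$$

Apply this to $\xi_j=\delta_{ij}^2\mathbb 1\{j\in B\}$, conditionally on the $\delta_{ij}$. Using $(\sum_j\delta_{ij}^2)^q\le n^{q-1}\sum_j|\delta_{ij}|^p$, we get

$$\mathbb EQ_i^q\le t^2n\beta^p+(t^2n\beta^2)^q\le2(\theta\Lambda)^q,$$

because $t^2n\beta^2\le\theta\Lambda$ and $\beta^2\le\theta\Lambda$. Markov's inequality gives

$$\Pr[Q_i>\rho^2]\le2^{p+1}\,\theta\cdot\theta^{(q-1)/2}\Lambda^q\lesssim_p\theta.$$

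This proves (5). It also proves the upper bounds in (6), since $\Lambda\ge\gamma\log n$ there and sub-Gaussian stability controls the fourth moment.

**Lower bound.** Example 1 attains order $\kappa/n$. For the other term, use Example 3 with $k=\lfloor\kappa/\log(n+1)\rfloor\in[1,n]$, and write $a=\beta/\sqrt k$. Then $I_e\le H(W)\le k\log(n+1)\le\kappa$.

We have $|\Delta_i|\le a|\langle\xi,Z\rangle|$, where $\xi=(W-W_i')/2\in\{0,\pm1\}^k$ is independent of $Z$. The law of $\Delta_i$ is symmetric, so

$$\mathbb Ee^{\lambda\Delta_i}=\mathbb E\cosh(\lambda\Delta_i)\le\mathbb E\cosh(\lambda a\langle\xi,Z\rangle)\le e^{\lambda^2\beta^2/2}.$$

The population loss is $1/2$, and $\langle W,Z_1\rangle-k$ is a sum of $k(n-1)$ independent signs. Since $ak\le1$ and $a^2kn\le1$,

$$\overline{\mathrm{gen}}=\tfrac12\sin(ak)(\cos a)^{k(n-1)}\ge\tfrac18\beta\sqrt k\gtrsim\beta\sqrt{\kappa/\log n}.$$

This proves the lower bound for $G_{\rm sg}$. Replacing $\beta$ by $\beta/(C\sqrt p)$ proves it for $G_p$. □

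## F PROOF OF PROPOSITION 1

Put $\theta=\frac12\sqrt{\kappa/n}$. Let the inputs $X_i$ be uniform on $[M]$, where $M\ge n-1$. Let $V_1,\dots,V_M$ be independent and uniform on $[0,1)$, and independent of the inputs. Define

$$W_j=\mathbb 1\big\{V_j<\tfrac12-\theta\,\mathbb 1\{j\in\{X_1,\dots,X_n\}\}\big\},$$

and let the loss at input $j$ be $W_j$. Then $\overline{\mathrm{gen}}=\theta(1-1/M)^n\ge\theta/8$.

Given the inputs, the bits $W_j$ are independent and at most $n$ of them are biased. Each biased bit has KL divergence at most $4\theta^2$ from a fair bit. Hence $I(W;X_{[n]})\le4n\theta^2=\kappa$.

For the first claim, take $Z_i=X_i$ and $R=(V_j)_j$. Then $\Pr[\Delta_i\ne0]\le2/M$, and $M$ can be arbitrarily large.

For the second claim, take $M=n-1$ and $Z_i=(X_i,\xi_i)$, with $\xi_i$ independent and uniform on $[0,1)$. Set $V_j=\xi_{j+1}-\xi_j\bmod1$. These variables are independent and uniform, and jointly independent of any single $\xi_i$. Thus $I(W;Z_i)=I(W;X_i)$. By independence of the inputs, these terms sum to at most $I(W;X_{[n]})\le\kappa$.

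Replacing $Z_i$ affects only the cells $i-1$ and $i$ and the cells of the old and new inputs. So $\Pr[\Delta_i\ne0]\le4/(n-1)$. □

## G PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** Round the loss down to a multiple of $n^{-2}$. The rounded table is determined by at most $2n^3$ comparisons of a loss value with a threshold. By Sauer's lemma, its entropy is at most $d\log(2n^3+1)\le\kappa$.

Rounding changes $\overline{\mathrm{gen}}$ and each $\Delta_i$ by at most $n^{-2}$. For $p\le2$ this replaces $x$ by at most $2x+2$, and $g_p(2x+2)\lesssim g_p(x)$. For $p>2$ the change is absorbed by the term $\kappa/n$ in (5). The last assertion follows from $\log(en/\kappa)\gtrsim_\gamma\log n$. □

**Corollary 2.** Let $d\ge1$ bound the VC dimension, and let $n$ be large. Sauer's lemma gives $I_e\le d\log(2n+1)$. Theorem 1 with $p=1$ then proves the implication from right to left.

For the converse, let $Z_i'$ be the replacement sample and put $f=\ell(W_i',\cdot)-\ell(W,\cdot)$. The sum of $f$ is nonnegative over the original sample and nonpositive over the modified one. If $W\ne W_i'$, the tie-breaking rule makes one of these inequalities strict. So $f(Z_i)-f(Z_i')\ge\mathbb 1\{W\ne W_i'\}$, and

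$$\Pr[W\ne W_i']\le2\,\overline{\mathrm{gen}}_n.\tag{18}$$

Fix $w^*$ with population loss within $1/n$ of the infimum. Write $P$ and $P_n$ for population and empirical means. Put $f_w=\ell(w,\cdot)-\ell(w^*,\cdot)$, $v_w=P|f_w|$ and $\epsilon=d\log n/n$.

We use the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. With probability at least $1-n^{-2}$, all indicators $h$ in a class of VC dimension at most $d$ satisfy $|Ph-P_nh|\lesssim\sqrt{\epsilon Ph}+\epsilon$. Apply it to the positive and negative parts of the $f_w$. An empirical minimizer has $P_nf_w\le0$ and $Pf_w\ge-1/n$. So with probability at least $1-4n^{-2}$, both $W$ and $W_i'$ belong to the deterministic set

$$\mathcal V=\{w:|Pf_w|\le C(\sqrt{\epsilon v_w}+\epsilon)\}.$$

Let $m=\lfloor c_0/\epsilon\rfloor$ for a small universal $c_0$. Consider $w\in\mathcal V$ with $v_w\ge1/m$. Then

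$$|Pf_w|+1/n\lesssim\sqrt{c_0v_w/m},\qquad\operatorname{Var}f_w\ge v_w/2.$$

The fourth moment of $m(P_mf_w-Pf_w)$ is at most $4mv_w+3(mv_w)^2\le7(mv_w)^2$. Hölder's inequality, as in (17), gives $\mathbb E|P_mf_w-Pf_w|\gtrsim\sqrt{v_w/m}$.

On $m$ samples, the training loss of ERM is at most that of $w$ and that of $w^*$. Consequently, for $c_0$ small enough,

$$\overline{\mathrm{gen}}_m\ge\mathbb E(-P_mf_w)_+-\frac1n\ge\frac12\mathbb E|P_mf_w-Pf_w|-|Pf_w|-\frac1n\gtrsim\sqrt{\frac{v_w}m}.$$

Thus every $w\in\mathcal V$ satisfies $v_w\lesssim1/m+m\,\overline{\mathrm{gen}}_m^{\,2}$. The triangle inequality and (18) now give

$$\beta_n\lesssim\overline{\mathrm{gen}}_n\big(1/m+m\,\overline{\mathrm{gen}}_m^{\,2}\big)+n^{-2}.$$

Since $m\asymp n/(d\log n)$, the right side is $\tilde O(n^{1-3a})$ whenever $\overline{\mathrm{gen}}_n=\tilde O(n^{-a})$ with $a\le1$. □
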